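\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{mathtools,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lv}{\mathcal{L}^{v}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title[Minimum variance learning rates]{Minimum Variance Learning Rates Can Asymptotically Maximize the Loss of the Stochastic Gradient Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a mean field type control problem proposed by Bensoussan, Li, Nguyen, Tran, Yam and Zhou, in which the learning rate of stochastic gradient descent minimizes the variance of the last iterate instead of its expected loss. We work with the diffusion model, constant isotropic noise, and a strongly convex $C^2$ loss on $\R^d$ with condition number at most $\kappa$. The rate is adapted with values in $[\eps,1]$, the horizon is at least $\eps^{-2}$, and $\eps\to0$. The constant rate $\eps$ has excess loss $O(\eps)$. In the first part, we prove that for $d=1$ the controls which minimize the variance asymptotically maximize the expected loss. In the second part, we find in every dimension the exponent of the least mean square distance to a prescribed point. We deduce that for $d=2,3,4$ the minimizers of the variance have excess loss $\eps^{o(1)}$, and that a variance with the optimal exponent forces convergence to the minimum point if and only if $d\ge6$. The excess loss is then at most $\eps^{\theta+o(1)}$, with $\theta=(d-5)/((d-3)\kappa)$. A quadratic example shows that this exponent cannot be improved.
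\end{abstract}

\maketitle

\section{Introduction}

The choice of the learning rate in stochastic gradient descent is a decision repeated over time under uncertainty, so it is natural to treat it as a control problem. Li, Tai and E \cite{LTE} replaced the algorithm by a controlled diffusion and minimized the expected loss at the final time. They solved this problem for a quadratic loss in one variable, over nonrandom schedules. Gao, Xu and Zhou \cite{GXZ} studied a related feedback problem, where the control is a temperature bounded away from zero and does not act on the drift. In both works the payoff is built from the loss itself.

The loss is an expectation which is costly to evaluate. For this reason Bensoussan, Li, Nguyen, Tran, Yam and Zhou \cite[Sections 4.2 and 4.3]{BLN} proposed to minimize the variance of the final state, over adapted learning rates which stay above a positive floor. This is a mean field type control problem. Their motivation is that, with such a floor, the state should be able to concentrate only near the minimum point. They give no estimate, and we do not know of a later analysis of this problem. When the floor is fixed and the noise is nondegenerate, the variance cannot be arbitrarily small, so the question is a quantitative one. How small a loss does a minimal variance guarantee?

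We study this question when the floor $\eps$ tends to $0$ and the horizon is at least $\eps^{-2}$. The noise is constant and isotropic, and the loss is any strongly convex $C^2$ function with bounded Hessian. In this favorable setting, simply keeping the rate at the floor gives an excess loss $O(\eps)$. In dimension one, we show that the controls which minimize the variance have a loss which tends to infinity, and which is asymptotically the largest that any control can produce. In dimensions two to four, their excess loss does not decay like any power of $\eps$. Up to dimension five, the state can be steered to any point other than the minimum with a variance whose exponent is optimal. From dimension six on, a variance with the optimal exponent does force convergence to the minimum. We find the best possible exponent of the loss in that case. It is inversely proportional to the condition number.

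The reason is that the learning rate multiplies the drift. Away from the minimum, it can be used to correct the position along the line of steepest descent, and only $d-1$ directions are left to chance. At the minimum the drift vanishes and this correction is lost. In low dimension it is therefore easier to concentrate at a wrong point than at the right one.

The fact that adapted volatility can concentrate a process at a prescribed time is known for martingales. The closest results are those of McNamara \cite{McN}, Gurel-Gurevich, Peres and Zeitouni \cite{GPZ}, and Armstrong and Zeitouni \cite{AZ}. They concern the probability of ending in a small ball, for processes without drift, where the effect just described does not occur. As in \cite{AZ}, our bounds for arbitrary controls come from test functions. Functions of the distance to a manifold were used by Friedman \cite{Fri} to prove that a diffusion does not reach it. The replacement of a variance by a family of quadratic costs is a standard device, see Zhou and Li \cite{ZL}.

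In Section 2, we state the problem and collect the basic estimates. Section 3 is devoted to dimension one. In Section 4, we construct controls which steer the state to a given point, and in Section 5 we prove the matching lower bounds. We finally draw the consequences for the loss in Section 6, and give the quadratic example.

\section{Stochastic gradient with a controlled learning rate}

\subsection{Setting of the problem}

The model of \cite[Section 4.3]{BLN} is $dX=-u\,Df(X)\,dt+u\,\eta\sigma(X)\,dB$. We take $\sigma=I$ and $f$ strongly convex with bounded Hessian. After a translation and a change of the units of time, space and loss, we have
\begin{equation}\label{state}
dX=-u(t)Df(X)\,dt+u(t)\,dB,\qquad X(0)=x_0\in\R^d,
\end{equation}
where $B$ is a standard Brownian motion and
\begin{equation}\label{hyp}
f\in C^2(\R^d),\qquad I\le D^2f\le\kappa I,\qquad f(0)=0,\qquad Df(0)=0.
\end{equation}
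The minimum point is $0$. We have $|x|\le|Df(x)|\le\kappa|x|$, $x\cdot Df(x)\ge|x|^2$ and $|x|^2\le2f(x)\le\kappa|x|^2$. A control is a process $u$ which is progressively measurable for the filtration $\mathcal F_t$ of $B$. The control and the horizon $T=T(\eps)$ satisfy
\begin{equation}\label{floor}
\eps\le u(t)\le1,\qquad T\ge\eps^{-2}.
\end{equation}
We assume \eqref{state}, \eqref{hyp} and \eqref{floor} throughout. Writing $\Var X=\E|X-\E X|^2$, we set
\[
V=\inf_u\Var X(T),\qquad W(\xi)=\inf_u\E|X(T)-\xi|^2 .
\]
Thus $V$ is the value of the mean field problem, and $V=\inf_\xi W(\xi)$. We also set
\[
\ell=\log(1/\eps).
\]
We fix $d$, $f$ and $x_0$, and we always take $\eps$ small enough. The case $x_0=0$ is allowed. The letters $c,C$ denote positive constants which do not depend on $\eps$, $T$ or the control. Limits are taken as $\eps\to0$, and the controls may depend on $\eps$. A control which we specify only on a final time interval is equal to $1$ before it.

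\subsection{Preliminaries}

For $v\in[\eps,1]$, we define
\[
\Lv\Psi=-v\,Df\cdot D\Psi+\tfrac12v^2\Delta\Psi .
\]
Suppose that $\Psi\in C^2$, that $\Psi$ and $D\Psi$ have polynomial growth, and that $\Lv\Psi\le-\lambda\Psi+g$ for all $v\in[\eps,1]$. It\^o's formula gives, for every control,
\begin{equation}\label{ito}
\E\Psi(X(t))\le e^{-\lambda t}\Psi(x_0)+\int_0^te^{-\lambda(t-t')}\E g(X(t'))\,dt' .
\end{equation}
The same holds with both inequalities reversed. If $\Psi,g\ge0$, then \eqref{ito} holds without the growth condition, by Fatou's lemma.

We first take $\Psi=|z|^2$ with $z=x-\xi$. Then
\[
\Lv\Psi\ge v^2-2v\kappa(|\xi|+|z|)|z|\ge\tfrac12\eps^2-2(\kappa^2|\xi|^2+\kappa)\Psi,
\]
and therefore
\begin{equation}\label{basic}
W(\xi)\ge\frac{c\,\eps^2}{1+|\xi|^2}\qquad\text{for all }\xi.
\end{equation}
Next, for a fixed $a\in(0,2)$, the inequality $v^2\le v$ gives
\[
\Lv e^{af}\le va\,e^{af}\big(\tfrac12d\kappa-(1-\tfrac a2)|x|^2\big)\le v(C-e^{af})\le C-\eps e^{af}.
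\]
So $\E e^{af(X(t))}\le C_a/\eps$. By the inequalities of Jensen and Markov we obtain, uniformly in $t$ and in the control, and for each fixed $N>0$,
\begin{equation}\label{apriori}
\begin{gathered}
\E f(X(t))\le(\tfrac12+o(1))\ell,\qquad \E|X(t)|^N\le C\ell^{N/2},\\
\PP(|X(t)|>\ell)\le C\eps^{-1}e^{-\ell^2/2}.
\end{gathered}
\end{equation}

We call an event \emph{negligible} if its probability is $O(\eps^N)$ for every $N$. By \eqref{apriori}, such an event contributes $O(\eps^N)$, for every $N$, to any fixed moment of $|X(t)-\xi|$ when $|\xi|\le\ell$.

We shall often use the following \emph{repetition argument}. Let $\pi\ge\eps$, and make $n=\lceil\ell^2/\pi\rceil$ attempts on consecutive deterministic time intervals. Suppose that each attempt succeeds with conditional probability at least $\pi$, whenever the previous ones have failed and $|X|\le\ell$ at its start. Then all attempts fail with probability at most $(1-\pi)^n+n\sup_t\PP(|X(t)|>\ell)$, which is negligible.

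Finally, let $\Phi_t$, $t\in\R$, be the flow of $\dot y=-Df(y)$. If we start from $x$ and use a constant rate $v$, It\^o's formula and strong convexity give, for any $y$,
\begin{equation}\label{const}
\E|X(t)-\Phi_{vt}y|^2\le e^{-2vt}|x-y|^2+d\min(v^2t,v).
\end{equation}
In particular, $u=1$ has a bounded loss, and $u=\eps$ has loss $O(\eps)$ and gives
\begin{equation}\label{easy}
V\le W(0)\le C\eps.
\end{equation}

\subsection{Hitting probabilities}

For $0<h\le1/2$, we set $\pi_1(h)=1$, $\pi_2(h)=1/\log(1/h)$, and $\pi_m(h)=h^{m-2}$ for $m\ge3$.

\begin{lem}\label{hit}
Let $u=1$, let $X$ start from $x$, and fix $K\ge1$.

\emph{(i)} Let $d\ge2$, $|x|\le K$ and $0<\rho\le1$. Let $\Sigma$ be a segment of length between $\rho/K$ and $K\rho$, with $\dist(x,\Sigma)\le K\rho$. Then $X$ comes within $h\rho$ of $\Sigma$ by time $\rho^2$ with probability at least $c\pi_{d-1}(h)$.

\emph{(ii)} Let $|x|\le\ell$ and $H\ge1+\log\ell$. Then $\PP(|X(H)-\zeta|\le h)\ge ch^d$ for $|\zeta|\le K$. By time $H$, the process comes within $h$ of $0$ with probability at least $c\pi_d(h)$ and, if $d\ge2$, within $h$ of any fixed segment with probability at least $c\pi_{d-1}(h)$.
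\end{lem}

\begin{proof}
Consider a Brownian motion in $\R^m$, started in $\{|y|\le K\}$ and killed on $\{|y|=K+1\}$. Its density is bounded below on $\{|y|\le K+1/2\}$ at times in $[1/2,1]$. So the mean time that it spends in $\{|y|\le h\}$ during $[1/2,1]$ is at least $ch^m$. By the strong Markov property, this mean time is at most the probability of a visit, multiplied by
\[
\int_0^1\min(1,Ch^mt^{-m/2})\,dt\le Ch^m/\pi_m(h).
\]
A visit during $[1/2,1]$ thus has probability at least $c\pi_m(h)$.

For (i), we rescale space by $\rho$ and apply this to the $d-1$ coordinates orthogonal to $\Sigma$. The remaining coordinate is independent of them. With probability at least $c$, it stays bounded on $[0,1]$ and lies in the projection of $\Sigma$ during $[1/2,1]$. This proves (i) for a Brownian motion, using only paths which stay in a fixed ball. Stop at the exit time of that ball or at time $1$, and call this time $\tau$. By Girsanov's theorem, the law of the stopped process $X$ has density
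\[
\exp\Big(f(x)-f(X(\tau))+\tfrac12\int_0^\tau(\Delta f-|Df|^2)(X(t))\,dt\Big)\ge c
\]
with respect to the stopped Brownian motion. So (i) holds for $X$.

For (ii), \eqref{const} gives $|X(H-1)|^2\le2d+2$ with probability at least $1/2$. We then apply the preceding estimates on $[H-1,H]$, with a larger $K$.
\end{proof}

\section{Focus on the one dimensional case}

In this section $d=1$. Our assumptions are invariant under $x\mapsto-x$, so it is enough to treat positive targets.

\subsection{Tracking a trajectory}

\begin{lem}\label{track}
Fix $\nu\in(0,1)$. Let $\xi>0$ satisfy $2f(\xi)\le(1-\nu)\ell$, let $\beta=f'(\xi)$, and let $t_1\in[T-1,T]$. There are a control and an event $\Omega_0\in\mathcal F_{t_1}$, with negligible complement, such that
\[
\E\Big[1_{\Omega_0}\cosh\frac{\beta(X(t_1)-\xi)}{9\eps}\Big]\le2 .
\]
In particular $W(\xi)\le C\eps^2/\beta^2$.
\end{lem}

\begin{proof}
We work on the interval of length $\eps^{-1+\nu/2}$ which ends at $t_1$, and we set $y(t)=\Phi_{2\eps(t-t_1)}\xi$. Since $\xi\le\sqrt\ell$, we have $\xi\le y(t)\le\xi+1$ there. We take $u=1$ until $X$ meets $y$, and we let $\Omega_0$ be the event that this happens.

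For $u=1$, the mean passage time from $x$ to $x'>x$ is
\[
2\int_x^{x'}\Big(e^{2f(a)}\int_{-\infty}^ae^{-2f(a')}da'\Big)da,
\]
with a symmetric formula for $x'<x$. The expression in parentheses is at most $1$ for $a\le0$, and at most $2e^{2f(a)}$ for $a\ge0$. Also $f(\xi+1)\le f(\xi)+C\sqrt\ell$. From $|x|\le\ell$, the mean time needed to visit $0$ and then $\xi+1$ is therefore at most $\eps^{-1+\nu+o(1)}$. Such a path meets $y$. Hence an attempt of length $\eps^{-1+3\nu/4}$ succeeds with probability at least $1/2$. By the repetition argument, the complement of $\Omega_0$ is negligible.

After the meeting, we set $Z=X-y$, $a=\beta/(9\eps)$, and we use the feedback $u=\eps(2+\tanh aZ)$. Then
\[
dZ=-\big[u\,(f'(X)-f'(y))+\eps f'(y)\tanh aZ\big]dt+u\,dB .
\]
We have $f'(y)\ge\beta$, $u\le3\eps$ and $\sinh\cdot\tanh\ge\cosh-1$. So the drift of $\Psi=\cosh aZ$ is at most
\[
-a\eps\beta(\Psi-1)+\tfrac92a^2\eps^2\Psi=\tfrac1{18}\beta^2(2-\Psi).
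\]
Since $\Psi=1$ at the meeting time, its conditional expectation remains at most $2$. The last assertion follows with $t_1=T$.
\end{proof}

\subsection{The limit problem}

We next show that the best precision is asymptotically a function of the slope at the target.

\begin{lem}\label{limit}
There is a constant $\Theta\in(0,\infty)$ with the following property. If $|\xi|\to\infty$ and $2f(\xi)\le(1-\nu)\ell$ for a fixed $\nu\in(0,1)$, then
\[
W(\xi)=(\Theta+o(1))\,\eps^2/f'(\xi)^2 .
\]
\end{lem}

\begin{proof}
We write $\|\cdot\|$ for the norm of $L^2(\PP)$. For a Brownian motion $\tilde B$ and $\tau\ge1$, we set
\[
I(v)=\int_0^\tau v\,(d\tilde B-dt),\qquad \Theta(\tau)=\inf\|z+I(v)\|^2,\qquad\Theta=\sup_{\tau\ge1}\Theta(\tau).
\]
The infimum is over $z\in\R$ and over square integrable processes $v\ge1$ which are progressively measurable for $\tilde B$.

We fix $\tau$ and take $\xi>0$. We set $\beta=f'(\xi)$, $t_1=T-\tau/\beta^2$, and
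\[
Z(t)=\frac\beta\eps\big(X(t_1+t/\beta^2)-\xi\big),\qquad v(t)=\frac1\eps u(t_1+t/\beta^2)\in[1,1/\eps].
\]
With $\tilde B(t)=\beta(B(t_1+t/\beta^2)-B(t_1))$, we obtain
\[
dZ=v\,(d\tilde B-dt)+g\,dt,\qquad|g|=v\,|f'(X)-\beta|/\beta\le\kappa\beta^{-2}|Z| .
\]
Since $\beta\to\infty$, we have $\frac{d}{dt}\E Z^2=\E(v^2-2vZ+2gZ)\ge-2\E Z^2$. So $\|Z(t)\|\le e^\tau\|Z(\tau)\|$ on $[0,\tau]$ and, uniformly in the control,
\begin{equation}\label{compare}
\|Z(0)+I(v)\|=(1+o(1))\|Z(\tau)\| .
\end{equation}
Conditioning on $\mathcal F_{t_1}$, we get $\liminf\beta^2W(\xi)/\eps^2\ge\Theta(\tau)$, for every $\tau$.

Conversely, we choose $z$ and $v^*$ with $\|z+I(v^*)\|^2\le\Theta(\tau)+1/\tau$. Up to time $t_1$, we use Lemma \ref{track} with the target $\xi+\eps(z+\tau)/\beta$ and with $\nu/2$ in place of $\nu$. The slope at this target is at least $\beta/2$. So $Y=1_{\Omega_0}(Z(0)-z)$ satisfies $\E[1_{\Omega_0}\cosh((Y-\tau)/18)]\le2$. It follows, with absolute constants, that
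\[
\E(Y^+)^4\le C\tau^4,\qquad\|Y^-\|\le Ce^{-\tau/36}.
\]
The process $S(t)=Y^+\exp(\tilde B(t)-3t/2)$ satisfies $I(S)=S(\tau)-Y^+$ and $\|S(\tau)\|=e^{-\tau/2}\|Y^+\|$. After $t_1$, we use $v=\min(v^*+S,1/\eps)$. The process $v^*$ is fixed and $S$ has bounded fourth moments, so the truncation changes $I(v)$ by $o(1)$ in $L^2$. The complement of $\Omega_0$ is negligible. Hence, in $L^2$,
\[
Z(0)+I(v)=z+I(v^*)+S(\tau)-Y^-+o(1).
\]
From \eqref{compare} we deduce
\[
\limsup\big(\beta^2W(\xi)/\eps^2\big)^{1/2}\le(\Theta+1/\tau)^{1/2}+C\tau e^{-\tau/2}+Ce^{-\tau/36}.
\]
Letting $\tau\to\infty$, we see that the limit is $\Theta$. It is finite by Lemma \ref{track} and positive by \eqref{basic}.
\end{proof}

\subsection{Main result in dimension one}

\begin{thm}\label{one}
We assume \eqref{state}, \eqref{hyp}, \eqref{floor} and $d=1$. Then $c\eps^2/\ell\le V\le C\eps^2/\ell$. Any controls such that $\Var X(T)=(1+o(1))V$ satisfy
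\[
\E f(X(T))=\big(\tfrac12+o(1)\big)\log\frac1\eps=(1+o(1))\sup_u\E f(X(T)).
\]
\end{thm}

\begin{proof}
Lemma \ref{track}, at a point where $f=\ell/4$, gives $V\le C\eps^2/\ell$. For any control, $\xi=\E X(T)$ satisfies $\Var X(T)\ge W(\xi)$, and $\xi^2\le C\ell$ by \eqref{apriori}. So \eqref{basic} gives $V\ge c\eps^2/\ell$. For the controls of the statement, it also gives $\xi^2\ge c\ell$.

Suppose that $2f(\xi)\le(1-2\nu)\ell$ along a sequence $\eps\to0$, for some $\nu>0$. We may assume that $\xi>0$. We choose $\zeta>\xi$ with $2f(\zeta)=(1-\nu)\ell$. Using convexity and $f'(\zeta)^2\le\kappa^2\ell$, we get
\[
f'(\zeta)-f'(\xi)\ge\zeta-\xi\ge\frac{\nu\ell}{2f'(\zeta)}\ge\frac{\nu}{2\kappa^2}f'(\zeta).
\]
Lemma \ref{limit} then gives $\limsup W(\zeta)/W(\xi)<1$. This contradicts
\[
W(\xi)\le\Var X(T)=(1+o(1))V\le(1+o(1))W(\zeta).
\]
Therefore $\E f(X(T))\ge f(\xi)\ge(\frac12-o(1))\ell$. By \eqref{apriori}, no control has a loss above $(\frac12+o(1))\ell$.
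\end{proof}

\section{Steering to a given point}

\subsection{One refinement step}

We let the noise bring the state close to the flow line which leads to the target. We then follow this line slowly, at the speed which makes us arrive on time.

\begin{lem}\label{step}
Let $d\ge2$ and let $\mathcal K\subset\R^d\setminus\{0\}$ be compact. Let $H\ge4$, $h=H^{-1/2}$, $\eps H\le\rho\le h$, $\zeta\in\mathcal K$ and $|x-\zeta|\le2\rho$. There is a control on $[0,H]$ such that, starting from $x$,
\[
\E|X(H)-\zeta|^2\le C\rho^2,\qquad\PP\big(|X(H)-\zeta|\le C_1h\rho\big)\ge c\,\pi_{d-1}(h).
\]
The constants depend only on $f$ and $\mathcal K$.
\end{lem}

\begin{proof}
Let $\Sigma=\{\zeta+aDf(\zeta):\rho\le a\le2\rho\}$. Let $\tau$ be the minimum of $\rho^2$ and of the first time when $\dist(X,\Sigma)\le h\rho$. We take $u=1$ until $\tau$. Let $\zeta+aDf(\zeta)$ be the point of $\Sigma$ nearest to $X(\tau)$. It lies within $C\rho^2\le Ch\rho$ of $\Phi_{-a}\zeta$. On $[\tau,H]$, we take $u=a/(H-\tau)$, which belongs to $[\eps,1]$. From \eqref{const} with $y=\Phi_{-a}\zeta$, we get
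\[
\E\big[|X(H)-\zeta|^2\,\big|\,\mathcal F_\tau\big]\le|X(\tau)-y|^2+\frac{da^2}{H-\tau}\le2\dist(X(\tau),\Sigma)^2+Ch^2\rho^2 .
\]
The first assertion follows, since $\E|X(\tau)-x|^2\le C\rho^2$. The second follows from Lemma \ref{hit}(i) and the conditional Markov inequality.
\end{proof}

\subsection{Algorithm}\label{algo}

We fix $\xi\ne0$ and $d\ge2$. We set $\mathcal K=\{\Phi_{-a}\xi:0\le a\le1\}$ and $C_2=1+\max_{\mathcal K}|Df|$. The algorithm has parameters $H,r,n$, with
\begin{equation}\label{param}
H\ge\max(4,1+\log\ell),\qquad r\ge C_2\eps H,\qquad nH\le1/\eps.
\end{equation}
We set $h=H^{-1/2}$ and, for $0\le k\le n$,
\[
t_k=T-(n-k)H,\qquad\xi_k=\Phi_{-\eps(T-t_k)}\xi\in\mathcal K,\qquad\rho_k=|X(t_k)-\xi_k| .
\]
At time $t_k$, if we have not yet stopped, we proceed as follows.
\begin{itemize}
\item[i)] If $\rho_k\le r$, we \emph{stop}: we take $u=\eps$ until $T$.
\item[ii)] If $r<\rho_k\le h$, we \emph{refine}: on $[t_k,t_{k+1}]$ we use Lemma \ref{step}, with $\rho=\rho_k$ and $\zeta=\xi_{k+1}$. This is allowed because $|\xi_{k+1}-\xi_k|\le r$.
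\item[iii)] Otherwise we \emph{restart}: we take $u=1$ on $[t_k,t_{k+1}]$.
\end{itemize}
By Lemma \ref{hit}(ii), a restart from $|X(t_k)|\le\ell$ gives $\rho_{k+1}\le h/2$ with probability at least $ch^d$. If the event of not stopping by time $t_n=T$ is negligible, then \eqref{const} gives
\begin{equation}\label{cost}
W(\xi)\le r^2+d\eps^2nH+O(\eps^3).
\end{equation}

\begin{prop}\label{upper}
Let $\xi\ne0$ be fixed. If $d=2$, then $W(\xi)\le C\eps^2\ell^{7/4}$. If $d\ge3$, $0<b<1$ and $b(d-3)<1$, then
\[
W(\xi)\le\eps^{2b}+\eps^{2-b(d-3)+o(1)} .
\]
Moreover $W(0)\le\eps^{2+o(1)}$ for $d\le2$, and $W(0)\le\eps^{4/3+o(1)}$ for $d=3$.
\end{prop}

\begin{proof}
For $d\ge3$, we take $r=\eps^b$ and $h=e^{-\sqrt\ell}$. Let $J$ be the least integer such that $(C_1h)^J\le r$. Then $J=O(\sqrt\ell)$ and $h^J=r\eps^{o(1)}$. We stop after at most one successful restart followed by at most $J$ successful refinements. So a group of $J+1$ steps which begins with $|X|\le\ell$ leads to a stop with probability at least
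\[
\pi=ch^d\big(c\,\pi_{d-1}(h)\big)^J=\eps^{b(d-3)+o(1)} .
\]
We take $n=(J+1)\lceil\ell^2/\pi\rceil$. Then $nH=\eps^{-b(d-3)+o(1)}$ and \eqref{param} holds. The repetition argument and \eqref{cost} give the result.

For $d=2$, we take $H=\ell^{1/4}$, $r=C_2\eps H$ and $n=\lceil\ell^{3/2}\rceil$. A refinement now succeeds with probability at least a constant $c_0\in(0,1)$. For $0<p<2$, Lemma \ref{step} and H\"older's inequality give, in a refinement,
\[
\E\big[(\rho_{k+1}/\rho_k)^p\,\big|\,\mathcal F_{t_k}\big]\le(C_1h)^p+C^{p/2}(1-c_0)^{1-p/2}.
\]
We fix $p<1$ so small that the last term is at most $1-c_0/2$. Since $h\to0$, the sum is at most $1-c_0/4$. Let $Y_k=\min(\rho_k,h)^p$ if we have not stopped at or before $t_k$, and $Y_k=0$ otherwise. We always have $Y_k\le1$. On $\{|X(t_k)|\le\ell\}$, both for a refinement and for a restart,
\[
\E[Y_{k+1}|\mathcal F_{t_k}]\le(1-ch^2)Y_k .
\]
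Therefore $\E Y_n\le e^{-c\ell^{5/4}}+n\sup_t\PP(|X(t)|>\ell)$. If we never stop, then $Y_n\ge\eps$. This event is thus negligible, and \eqref{cost} applies.

For the target $0$, we use a final interval of length $C\ell^3/\pi_d(r)$. We take $u=1$ until $|X|\le r$, and $u=\eps$ afterwards. We choose $r=\eps$ if $d\le2$, and $r=\eps^{2/3}$ if $d=3$. Lemma \ref{hit}(ii), the repetition argument and \eqref{const} give $W(0)\le r^2+C\eps^2\ell^3/\pi_d(r)$.
\end{proof}

\section{Lower bounds}

In this section the control and the target $\xi$ are arbitrary, and the constants do not depend on $\xi$. We write
\begin{equation}\label{rs}
s=|\xi|,\qquad r^2=2\,\E|X(T)-\xi|^2,\qquad\text{so that}\quad\PP(|X(T)-\xi|\le r)\ge\tfrac12 .
\end{equation}

\subsection{Targets near the minimum}

We set $z=x-\xi$ and $\omega=(R^2+|z|^2)^{1/2}$, where $R>0$ and $R\ge s$. Then $|Df|\le2\kappa\omega$. Let
\begin{equation}\label{p}
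0<p\le2,\qquad p<d-2,
\end{equation}
and let $k=(R/\omega)^p$. We have $\Delta k\le-p(d-2-p)k/\omega^2$ and $|Df\cdot Dk|\le Ck|z|/\omega$. Using either Young's inequality or $v\le1$, we obtain
\begin{equation}\label{point}
\Lv k\le-cv^2k\omega^{-2}+Ck\min(|z|^2,1).
\end{equation}
The last term is at most $CR^p$. If $R\le1$, it is at most $CR^p|z|^2/\omega^2$, as we see by separating the cases $|z|\le1$ and $|z|>1$.

\begin{lem}\label{near}
\emph{(i)} If \eqref{p} holds and $s\le1$, then
\[
W(\xi)\ge c\min(\eps^{4/(2+p)},\eps^2s^{-p}).
\]

\emph{(ii)} If $d=2$ and $s\le\eps^\nu$ for a fixed $\nu\in(0,1/4)$, then $W(\xi)\ge c\,\eps^2\ell^2$.
\end{lem}

\begin{proof}
(i) We take $R=\max(s,\eps^{2/(2+p)})$ and $g=1-k$. Bernoulli's inequality gives
\[
\tfrac p2|z|^2/\omega^2\le g\le|z|^2/\omega^2,\qquad R^2k/\omega^2=(1-g)^{1+2/p}\ge1-Cg .
\]
Since $\eps^2R^{-2}\le R^p$, it follows from \eqref{point} that $\Lv g\ge c\eps^2R^{-2}-CR^pg$. We have $R^pT\ge1$, so $\E g(X(T))\ge c\eps^2R^{-2-p}$. We conclude with $|z|^2\ge R^2g$.

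(ii) We may suppose that $r\le\eps\ell$, and we have $r\ge c\eps$ by \eqref{basic}. We first show that the state must be close to $\xi$ well before time $T$. We take $R=\eps^\nu$ and $g=\log(\omega^2/R^2)$. Then
\[
\Lv g\ge2v^2R^2\omega^{-4}-4\kappa v|z|/\omega\ge-C\min(|z|^2\omega^2/R^2,1).
\]
If $|z|\ge R^{2/3}$, then $g\ge\frac23\nu\ell$. If $|z|\le R^{2/3}$, then $|z|^2\omega^2/R^2\le g\omega^4/R^2\le4R^{2/3}g$. In both cases $\Lv g\ge-Cg/\ell$. Let $\tau=c_1\ell^2$, with $c_1$ small enough. For $T-\tau\le t\le T$, we obtain
\[
\E g(X(t))\le e^{C\tau/\ell}\E g(X(T))\le\eps^{-3\nu}r^2 .
\]
We have $|z|^3\le C\ell^3g$ for $|x|\le\ell$. Using \eqref{apriori}, we see that $G=(r^2+|z|^2)^{1/2}$ satisfies $\E G(X(t))^3\le\eps^{-4\nu}r^2$ on this interval.

Now $\Delta G\ge1/G$ and $|DG|\le1$, so $\Lv G\ge\eps^2/(4G)-|Df|^2G$. By Jensen's inequality, $m(t)=\E G(X(t))$ satisfies
\[
m'\ge\frac{\eps^2}{4m}-Cs^2m-C\eps^{-4\nu}r^2\quad\text{a.e. on }[T-\tau,T],\qquad m(T)\le\sqrt{3/2}\,r .
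\]
Both $s^2\tau$ and $\tau\eps^{-4\nu}r$ tend to $0$. Gronwall's lemma, applied backwards, gives $m\le2r$ on this interval. Integrating the inequality, we then get $2r\ge\tau\eps^2/(8r)-o(r)$. Hence $r^2\ge c\eps^2\ell^2$.
\end{proof}

\subsection{The distance to a flow line}

We now take $d\ge4$ and $\xi\ne0$. Let $\Gamma=\{\Phi_t\xi:t\in\R\}$, whose closure is $\Gamma\cup\{0\}$. Let $\gamma$ be its parametrization by arc length, oriented away from $0$. Then $\gamma'=Df(\gamma)/|Df(\gamma)|$, so $\gamma\in C^2$ and
\[
|\gamma''|\le\kappa/|\gamma|,\qquad|\gamma|'\ge1/\kappa .
\]
For a small constant $\delta>0$, we define
\[
Q(x)=\dist(x,\Gamma)^2,\qquad U=\{x:Q(x)<\delta^2|x|^2\}.
\]
Every $x\in U$ has a nearest point on $\Gamma$. Two such points are joined by an arc of length at most $2\kappa\delta|x|$. Along this arc, the second derivative of $\frac12|x-\gamma|^2$ is $1-(x-\gamma)\cdot\gamma''=1+O(\delta)>0$. So the nearest point $P(x)$ is unique. By the implicit function theorem, $P$ is $C^1$ and
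\[
DP=\frac{\gamma'\otimes\gamma'}{1-(x-P)\cdot\gamma''},\qquad DQ=2(x-P).
\]
Since $Df(P)$ is orthogonal to $x-P$, we have on $U$
\begin{equation}\label{Q}
\begin{gathered}
|DQ|^2=4Q,\qquad\|D^2Q\|\le C,\\
\Delta Q=2(d-1)+O(\delta),\qquad Df\cdot DQ\le2\kappa Q .
\end{gathered}
\end{equation}

We fix $0<q<d-3$ and set $\rho=(r^2+Q)^{1/2}$, $\langle x\rangle=(r^2+|x|^2)^{1/2}$. If $\delta$ is small enough, then \eqref{Q} gives, on $U$,
\begin{equation}\label{rho}
\begin{gathered}
\Delta\rho^{-q}\le q(q+3-d+C\delta)\rho^{-q-2}\le-c\rho^{-q-2},\\
-Df\cdot D\rho^{-q}\le q\kappa\rho^{-q}.
\end{gathered}
\end{equation}
Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Let $w$ be a smooth positive weight on $\R^d\setminus\{0\}$, such that $|Dw|\le Cw/|x|$, $\|D^2w\|\le Cw/|x|^2$, and $w=O(|x|^N)$ near $0$ for some $N>2$. We define
\[
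\varphi=\chi\big(Q/(\delta^2|x|^2)\big)\,w\,\rho^{-q},\qquad\varphi(0)=0 .
\]
Its derivatives of order $j\le2$ are $O(|x|^{N-j})$ near $0$, so $\varphi\in C^2(\R^d)$. We claim that, for $x\ne0$,
\begin{equation}\label{tube}
\Lv\varphi\le\Big[v\Big(q\kappa-\frac{Df\cdot Dw}{w}\Big)-\frac{cv^2}{\rho^2}\Big]\varphi+Cw\langle x\rangle^{-q}\Big(v+\frac{v^2}{|x|^2}\Big).
\end{equation}
It is enough to consider $x\in U$. Let $\delta'<\delta/2$ be a small constant. If $\rho\le\delta'|x|$, then $\varphi=w\rho^{-q}$ near $x$. The terms of $\Delta\varphi$ which contain derivatives of $w$ are at most $C\delta'\varphi/\rho^2$, and \eqref{tube} follows from \eqref{rho}. If $\rho>\delta'|x|$, then $c\langle x\rangle\le\rho\le\langle x\rangle$. The derivatives of $\varphi$ of order $j=0,1,2$ are then bounded by $Cw\langle x\rangle^{-q}|x|^{-j}$, and the last term of \eqref{tube} dominates all the others. This proves the claim.

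\subsection{Estimates for all controls}

\begin{lem}\label{far}
Let $d\ge4$, $0<q<d-3$, and let $r,s$ be as in \eqref{rs}.

\emph{(i)} If \eqref{p} holds and $q\le p$, then
\[
\eps^2\le C\big[r^{2+p}+r^{2+q}(s^{2-q}+s^{p-q})\big].
\]
In particular $r^2\ge c\eps$ when $d\ge6$.

\emph{(ii)} If $q>2$, $N>q\kappa$ and $r\le1$, then $s^N\le C\ell^Nr^q/\eps$.
\end{lem}

\begin{proof}
(i) We shall choose a large constant $M\ge4/\delta$, and then a small constant $r_0\le1/M$. If $r>r_0$, there is nothing to prove. If $r\le r_0$ and $s\le Mr$, Lemma \ref{near}(i) gives $\eps^2\le Cr^{2+p}$. We may thus suppose that $r\le r_0$ and $s>Mr$. We take
\[
w=\Big(\frac{s|x|}{s^2+|x|^2}\Big)^4\le\min\Big(\frac{|x|}s,\frac s{|x|}\Big)^4 .
\]
By Young's inequality, the bracket in \eqref{tube} is at most $-c\eps^2\rho^{-2}+C\rho^2$. We also have $v\le|x|^2+v^2|x|^{-2}$. With $\omega^2=s^2+|x|^2$ and $k=(s/\omega)^p$, the bound on $w$ gives
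\[
\varphi\rho^2+w|x|^{2-q}\le Cs^{2-q},\qquad w|x|^{-q-2}\le Cs^{-q}k\omega^{-2}.
\]
Therefore
\[
\Lv\varphi\le-c\eps^2\rho^{-2}\varphi+Cs^{2-q}+Cv^2s^{-q}k\omega^{-2}.
\]
The function $k$ satisfies \eqref{point}, with center $0$ and radius $s$. For a large constant $K$, the function $\Psi=\varphi+Ks^{-q}k$ thus satisfies
\[
\Lv\Psi\le-c\eps^2\rho^{-2}\varphi+C(s^{2-q}+s^{p-q}).
\]
Separating the cases $\rho\le Mr$ and $\rho>Mr$, we have
\[
\Psi\le(Mr)^2\rho^{-2}\varphi+C(Mr)^{-q}.
\]
We can therefore apply \eqref{ito} with $\lambda=c\eps^2/(Mr)^2$. We have $0\le\Psi\le Cr^{-q}$ everywhere, and $\Psi\ge cr^{-q}$ for $|x-\xi|\le r$. Using \eqref{rs} and $T\ge\eps^{-2}$, we obtain
\[
c\le r^q\,\E\Psi(X(T))\le Ce^{-c/(Mr)^2}+CM^{-q}+CM^2\eps^{-2}r^{2+q}(s^{2-q}+s^{p-q}).
\]
Here $c$ and $C$ do not depend on $M$. We choose $M$, and then $r_0$, so that the first two terms on the right add up to less than half of the left side. This gives the inequality. For $d\ge6$, we can take $p=q=2$, which gives $r^2\ge c\eps$.

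(ii) Here $d\ge6$. If $s\le4r/\delta$, the result is immediate, since $N>q$ and $r\le1$. Otherwise we take $w=|x|^N$, so that $Df\cdot Dw\ge Nw$. With $a=N-q>0$ and $\lambda=(N-q\kappa)\eps$, \eqref{tube} gives
\[
\Lv\varphi\le-\lambda\varphi+C\langle x\rangle^a+Cv^2\langle x\rangle^{a-2}.
\]
On the other hand, $\Lv\langle x\rangle^a\ge\frac12a(d-2)v^2\langle x\rangle^{a-2}-a\kappa\langle x\rangle^a$. For a large constant $K$, the function $\Psi=\varphi-K\langle x\rangle^a\le\varphi$ thus satisfies $\Lv\Psi\le-\lambda\Psi+C\langle x\rangle^a$. From \eqref{ito}, \eqref{apriori} and $r^2\ge c\eps$, we get
\[
\E\varphi(X(T))\le Cr^{-q}e^{-c/\eps}+C\ell^{a/2}/\eps\le C\ell^N/\eps .
\]
Since $\varphi\ge cs^Nr^{-q}$ for $|x-\xi|\le r$, we conclude with \eqref{rs}.
\end{proof}

\section{Convergence results}

\subsection{The optimal precision}

We can now compare the minimum point with the other targets.

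\begin{thm}\label{table}
We assume \eqref{state}, \eqref{hyp} and \eqref{floor}, and we fix $\xi\ne0$. Each of $W(0)$, $W(\xi)$ and $V$ is equal to $\eps^{a+o(1)}$, where $a$ is given by the following table.
\[
\begin{array}{c|ccccc}
 & d=1,2 & d=3 & d=4 & d=5 & d\ge6\\ \hline
W(0) & 2 & 4/3 & 1 & 1 & 1\\
W(\xi) & 2 & 2 & 4/3 & 1 & 2/(d-3)\\
V & 2 & 2 & 4/3 & 1 & 1
\end{array}
\]
For $d\ge6$, we have more precisely $c\eps\le V\le C\eps$.
\end{thm}

\begin{proof}
For $W(0)$, the upper bounds are \eqref{easy} and Proposition \ref{upper}. The lower bounds are \eqref{basic} for $d\le2$, and Lemma \ref{near}(i) with $p\uparrow\min(2,d-2)$ for $d\ge3$.

For $W(\xi)$, the upper bounds are Lemma \ref{track} for $d=1$, and Proposition \ref{upper} for $d\ge2$. In the latter we take $b\uparrow1$ for $d=3$, $b=2/3$ for $d=4$, and $b\uparrow1/(d-3)$ for $d\ge5$. The lower bound for $d\le3$ is \eqref{basic}. For $d=4,5$, Lemma \ref{far}(i) with $p=q$ gives $\eps^2\le Cr^{2+q}(1+s^2)$, and we let $q\uparrow d-3$. For $d\ge6$, we use Lemma \ref{far}(ii) with $q\uparrow d-3$.

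For $d\le5$, these lower bounds hold with the same exponents uniformly over all targets of norm at most $\ell$. Since $|\E X(T)|\le\ell$ by \eqref{apriori}, they hold for $V$, and $V\le W(\xi)$. For $d\ge6$, we use Lemma \ref{far}(i) and \eqref{easy}.
\end{proof}

\subsection{Main result in higher dimension}

\begin{thm}\label{main}
We assume \eqref{state}, \eqref{hyp} and \eqref{floor}.

\emph{(i)} If $d=2,3,4$, any controls such that $\Var X(T)=O(V)$ satisfy $\E f(X(T))=\eps^{o(1)}$.

\emph{(ii)} If $d\le5$, then for every fixed $\xi\ne0$ there are controls such that $\Var X(T)=V^{1+o(1)}$ and $X(T)\to\xi$ in $L^2$.

\emph{(iii)} If $d\ge6$, any controls such that $\Var X(T)=V^{1+o(1)}$ satisfy
\begin{equation}\label{theta}
\E f(X(T))\le\eps^{\theta+o(1)},\qquad\theta=\frac{d-5}{(d-3)\kappa}.
\end{equation}
\end{thm}

\begin{proof}
Part (ii) follows from the last two rows of Theorem \ref{table}. For the other parts, we take $\xi=\E X(T)$ in \eqref{rs}. Then $r^2=2\Var X(T)$ and
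\[
\tfrac12s^2\le\E f(X(T))\le\tfrac\kappa2(s^2+r^2).
\]

(i) In view of \eqref{apriori}, it is enough to exclude that $s\le\eps^\nu$ along a sequence $\eps\to0$, for some $\nu\in(0,1/4)$. Suppose that this happens.

If $d=2$, Lemma \ref{near}(ii) gives $r^2\ge c\eps^2\ell^2$, whereas $V\le C\eps^2\ell^{7/4}$ by Proposition \ref{upper}. If $d=3$, Lemma \ref{near}(i) with $p=1/2$ gives $r^2\ge c\min(\eps^{8/5},\eps^{2-\nu/2})$, whereas $V=\eps^{2+o(1)}$. If $d=4$, we have $r=\eps^{2/3+o(1)}$. Lemma \ref{far}(i) with $q<1$ and $p=q+1$ then gives
\[
\eps^2\le C(r^{3+q}+r^{2+q}\eps^\nu)\le\eps^{2+2q/3+o(1)}+\eps^{2+\nu-2(1-q)/3+o(1)},
\]
which is false for $q$ close to $1$. In each case we have a contradiction.

(iii) We have $r^2=\eps^{1+o(1)}$. Lemma \ref{far}(ii) gives $s^2\le\eps^{(q-2)/N+o(1)}$ whenever $2<q<d-3$ and $N>q\kappa$. We let $N\downarrow q\kappa$ and then $q\uparrow d-3$. Since $\theta<1$, we obtain \eqref{theta}.
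\end{proof}

\subsection{Quadratic case}

We write $x=(x_1,\bar x)$ with $\bar x\in\R^{d-1}$, and we take
\begin{equation}\label{quad}
f(x)=\tfrac12\big(x_1^2+\kappa|\bar x|^2\big).
\end{equation}
This example shows that the exponent in \eqref{theta} is the best possible, for every $d\ge6$ and every $\kappa\ge1$, even when the variance is within a constant factor of its infimum.

\begin{prop}
We assume \eqref{state}, \eqref{floor}, \eqref{quad} and $d\ge6$. There are controls such that $\Var X(T)=O(V)$ and $\E f(X(T))=\eps^{\theta+o(1)}$.
\end{prop}

\begin{proof}
We set
\[
h=(\eps\ell^4)^{1/(d-3)},\qquad s=(\sqrt\eps/h)^{1/\kappa},\qquad A=\log(1/s).
\]
Then $s^2=\eps^{\theta+o(1)}$, $A\to\infty$ and $A\le\ell$. From time $T-A/\eps$ on, we take $u=1$ until the first time $\tau$ when $X$ is within $h$ of the segment $[2,3]\times\{0\}$. By Lemma \ref{hit}(ii), an attempt of length $\ell$ succeeds with probability at least $c\eps\ell^4$. By the repetition argument, $\tau\le T-(A-1)/\eps$ outside a negligible event, on which we keep $u=1$. Otherwise we use after $\tau$ the constant rate
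\[
v=\frac{\log(X_1(\tau)/s)}{T-\tau}.
\]
Since $1\le X_1(\tau)\le4$, we have $\eps\le v\le2\eps$. The point $\Phi_{v(T-\tau)}X(\tau)$ has first coordinate $s$, and its other coordinates have norm at most $s^\kappa h=\sqrt\eps$. From \eqref{const} we get
\[
\E|X(T)-(s,0)|^2\le C\eps .
\]
Hence $\Var X(T)\le C\eps\le CV$. Since $\eps=o(s^2)$, the loss is of order $s^2$.
\end{proof}

\begin{rem}
For $d=2,3,4$, Theorem \ref{main} excludes every power rate of convergence, but it does not say that the loss stays bounded away from $0$. For $d=5$, it does not decide whether the exact minimizers of the variance converge to the minimum point. All our results concern the diffusion \eqref{state}. We have not treated the discrete algorithm or a noise which depends on the state.
\end{rem}

\end{document}
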